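# Cost-sensitive Multiclass Surrogates: Trading Dimension for Scores per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ classes, the simplex-coded Lee–Lin–Wahba loss learns $K-1$ functions, and the loss of an example with positive costs depends on all $K-1$ of them. The second number is the number of dual variables that the example contributes to a kernel machine. We determine, up to universal constants, how far it can be reduced. Among calibrated, non-negative, finite convex surrogates on $\mathbb R^{K-1+r}$, the least number of linear scores per example is $\Theta(K/(r+1)+\log K)$, in the worst case over finite sets of cost vectors. In its own dimension, simplex coding is therefore optimal within a factor of two. A vanishing fraction of extra dimensions, however, reduces the count to $O(\log K)$ with no loss of calibration. Our construction satisfies a distribution-free excess risk bound, whose constant and exponent are not explicit and may depend on the set of cost vectors.

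## 1. Introduction

Minimizing a convex surrogate in place of the classification cost is justified when the surrogate is *calibrated*, meaning that its approximate minimizers select optimal labels (Bartlett et al., 2006; Steinwart, 2007). Ávila Pires et al. (2013) study calibration of the loss of Lee et al. (2004) when each example carries its own vector of label costs. With the running time of training in mind, they also extend their analysis to the simplex coding of Mroueh et al. (2012), which replaces $K$ constrained scores by $K-1$ free ones.

The number $K-1$ plays two roles here. It is the *dimension* of the surrogate, or the number of functions to be learned. It is also the number of *scores per example*, that is, of linear functionals of the prediction on which the loss of one example depends. The dimension cannot be lowered (Ramaswamy & Agarwal, 2016). In ordinary classification the number of scores can be: hierarchical softmax has dimension $K-1$ and uses $\lceil\log_2K\rceil$ scores (Morin & Bengio, 2005). That saving relies on there being a single correct label. For general cost vectors, all calibrated convex surrogates known to us use order $K$ scores.

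We show that with general costs the two quantities trade off against each other. There are two contributions.

* **A lower bound.** For a suitable finite set of cost vectors, every calibrated, non-negative, finite convex surrogate on $\mathbb R^{K-1+r}$ needs at least $(K-1)/(6r+2)$ scores. We assume no smoothness, and nothing about the decoder or about how the loss depends on the costs.
* **A construction.** For every finite set of cost vectors, $O(K/(r+1)+\log K)$ scores suffice in that dimension. The bound does not depend on the number of cost vectors. For $K=1025$, for instance, dimension $1215$ allows $25$ scores in place of $1024$.

An elementary averaging argument, included for completeness, shows that the logarithmic term cannot be removed.

Section 2 gives the setting and the results. Section 3 proves the lower bound, and Section 4 gives the construction. Section 5 discusses earlier work. Three auxiliary lemmas are proved in Appendix A.

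## 2. Scores per Example in Cost-sensitive Multiclass Classification

Let $K\ge2$ and $\mathcal K=\{1,\dots,K\}$. We write $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$ and $\mathbf 1$ for their sum. An example is a random pair $(X,Y)$, where $X$ is an input and $Y$ is a vector whose coordinate $Y_k$ is the cost of label $k$. The cost vector takes values in a finite set $\mathcal Y\subset[0,1]^K$. Ordinary classification is the case $\mathcal Y=\{\mathbf 1-e_k:k\in\mathcal K\}$.

### 2.1. Surrogate Losses and Their Scores

A *surrogate of dimension $d$* is a function $L$ on $\mathcal Y\times\mathbb R^d$. All our surrogates satisfy the following assumption.

**Assumption 2.1.** *For each $y\in\mathcal Y$, the function $L_y=L(y,\cdot)$ is convex, finite and non-negative on $\mathbb R^d$.*

Losses that are bounded below are covered by adding a constant. A sum-to-zero constraint is covered by choosing a basis of the constraint space.

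For a non-zero weight vector $p\in[0,\infty)^{\mathcal Y}$, put

$$\rho(p)=\sum_y p_y\,y,\qquad R_p(w)=\sum_y p_yL_y(w),\qquad H(p)=\inf_w R_p(w).$$

A label $k$ is *optimal* for $p$ if it minimizes $\rho_k(p)$. A sequence $(w_n)$ is *minimizing* for $p$ if $R_p(w_n)\to H(p)$. Neither notion changes when $p$ is rescaled.

**Definition 2.1 (Calibration).** *The surrogate $L$ is calibrated if there is a decoder $f:\mathbb R^d\to\mathcal K$ such that, for every $p$ and every minimizing sequence for $p$, the label $f(w_n)$ is optimal for all large $n$.*

Equivalently, each distribution $p$ has a positive calibration function, which may depend on $p$.

**Definition 2.2 (Scores per example).** *The surrogate $L$ uses at most $s$ scores per example if, for each $y$, there is a subspace $U_y\subset\mathbb R^d$ of dimension at most $s$ such that $L_y(w)$ depends only on the orthogonal projection of $w$ onto $U_y$.*

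The conjugate $L_y^*(g)=\sup_w\{g^\top w-L_y(w)\}$ is then infinite outside $U_y$. Hence the Fenchel dual of regularized empirical risk minimization has at most $s$ unknowns per example.

The rotated losses of Ávila Pires et al. (2013, Section 4) are $L_y(w)=\sum_k y_k\varphi(q_k^\top w)$ on $\mathbb R^{K-1}$. Here the $q_k$ are the rows of a matrix whose columns span the sum-to-zero vectors. Take the hinge or the squared loss for $\varphi$. If all $y_k$ are positive, then $L_y$ is unbounded along every line, so it uses exactly $K-1$ scores.

### 2.2. The Trade-off

Let $S(K,d)$ be the least $s$ such that every finite $\mathcal Y\subset[0,1]^K$ has a calibrated surrogate of dimension $d$ with at most $s$ scores per example.

**Theorem 2.1 (Dimension versus scores).** *Under Assumption 2.1, for all integers $K\ge2$ and $r\ge0$,*

$$\max\Big\{\frac{K-1}{6r+2},\ \ln K\Big\}\ \le\ S(K,K-1+r)\ \le\ \frac{8(K-1)}{r+2}+\log_2(K-1)+5 .$$

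*In particular, $S(K,K-1+r)=\Theta\big(K/(r+1)+\log K\big)$, with universal constants.*

| Dimension $d$ | $S(K,d)$ |
|---|---|
| $K-1$ (as in simplex coding) | between $(K-1)/2$ and $K-1$ |
| $K+\lceil\sqrt K\rceil$ | $\Theta(\sqrt K)$ |
| at least $K+K/\ln K$ | $\Theta(\log K)$ |

*Table 1. Three points on the trade-off.*

The theorem follows from the next two results.

**Theorem 2.2 (Lower bound).** *For all $K\ge2$ and $r\ge0$, there is a finite set $\mathcal Y\subset[0,1]^K$ on which every calibrated surrogate of dimension $K-1+r$ satisfying Assumption 2.1 needs at least $\max\{(K-1)/(6r+2),\ln K\}$ scores per example. When $r=0$, the set $\{0,1\}^K$ already requires $K/4$ scores.*

For a measurable $\mathbb R^d$-valued function $h$ of the input, let

$$\mathcal R(f\circ h)=\mathbb E[Y_{f(h(X))}],\qquad \mathcal R_L(h)=\mathbb E[L(Y,h(X))].$$

Let $\mathcal R^*$ be the least expected cost of a measurable classifier, and let $\mathcal R_L^*=\inf_h\mathcal R_L(h)$.

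**Theorem 2.3 (Construction).** *Let $\mathcal Y\subset[0,1]^K$ be finite, and let $m=2^\ell$ for an integer $\ell\ge0$. There is a calibrated surrogate $L$ satisfying Assumption 2.1, of dimension at most $K-1+(4m-2)$, that uses at most*

$$\lceil (K-1)/m\rceil+\ell+3$$

*scores per example. Moreover, there are a Borel decoder $f$ and constants $C>0$, $\alpha\ge1$, depending on $\mathcal Y$ and $m$, such that for every distribution of $(X,Y)$ and every measurable $h$,*

$$\mathcal R(f\circ h)-\mathcal R^*\le C\big(\mathcal R_L(h)-\mathcal R_L^*\big)^{1/\alpha}.\tag{1}$$

*Proof of Theorem 2.1.* The lower bound is Theorem 2.2. If $r\le1$, use least-squares regression on the $K-1$ differences $y_k-y_K$. It is calibrated and uses $K-1$ scores.

If $r\ge2$, let $m$ be the largest power of two with $4m-2\le r$ and $m\le K-1$. Then $m>(r+2)/8$ or $m>(K-1)/2$. In both cases $\lceil(K-1)/m\rceil\le 8(K-1)/(r+2)+2$. Apply Theorem 2.3, and add unused coordinates to reach dimension $K-1+r$. □

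Theorem 2.3 also applies to arbitrary costs in $[0,1]$ after random rounding. Draw an independent uniform $\xi\in[0,1]$ for each example and replace $Y_k$ by $\mathbb I\{Y_k>\xi\}$. The expected cost of every classifier is unchanged, and the new cost vectors lie in $\{0,1\}^K$.

The results have three limitations.

* For $r>0$, the hard set in Theorem 2.2 is large and not binary. We do not determine the full trade-off on $\{0,1\}^K$, so we do not exclude further savings from rounding.
* The bound (1) is not explicit.
* The scores of the construction are dense and can be badly conditioned. We bound the number of dual variables, and make no claim about running time.

## 3. Proof of Theorem 2.2

Throughout this section, $L$ is calibrated, has dimension $d=K-1+r$, and uses at most $s$ scores per example.

We start from weights under which all labels tie, and make one label slightly worse. The response of the dual solution turns out to be spanned by the scores of only $2(r+1)$ cost vectors. Ramsey's theorem then yields one small set of cost vectors that serves all $K$ labels.

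A *dual solution* for $p$ is a family $(g_y)$, indexed by the support of $p$, such that

$$\sum_y p_yg_y=0,\qquad -\sum_y p_yL_y^*(g_y)=H(p).$$

Necessarily $g_y\in U_y$. We call a pair $(y,g)$ *tight* along $(w_n)$ if $L_y(w_n)+L_y^*(g)-g^\top w_n\to0$. Tight pairs stand in for subgradients at a minimizer, which need not exist.

**Lemma 3.1.**

*(a) Every $p$ has a dual solution. For any such solution, each $(y,g_y)$ is tight along every minimizing sequence for $p$.*

*(b) Suppose that finitely many pairs $(y_j,g_j)$ are tight along $(w_n)$, and that $\sum_j\lambda_jg_j=0$ with all $\lambda_j>0$. Then $(w_n)$ is minimizing for the weights $p_y=\sum_{j:y_j=y}\lambda_j$.*

*(c) If $p^n\to p$ and all $p^n$ have the same support as $p$, then any sequence of dual solutions for the $p^n$ has a subsequence converging to a dual solution for $p$.*

The proof is in Appendix A. The next lemma is a dual form of the perturbation argument of Ramaswamy & Agarwal (2016). It allows the same cost vector to occur in several pairs, which we will need.

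**Lemma 3.2.** *In the situation of Lemma 3.1(b), let $A$ be the set of optimal labels for $p$. If real numbers $v_j$ satisfy $\sum_jv_jg_j=0$, then the vector $\sum_jv_jy_j$ is constant on $A$.*

*Proof.* For small $t>0$, the weights $\lambda_j\pm tv_j$ are positive. By Lemma 3.1(b), the sequence $(w_n)$ is minimizing for each of the weightings $\lambda$, $\lambda+tv$ and $\lambda-tv$. Let $k$ be a label that equals $f(w_n)$ infinitely often. By calibration, $k$ is optimal for all three.

For $l\in A$, the cost of $k$ minus the cost of $l$ is a linear function of the weights. It vanishes at $\lambda$ and is non-positive at $\lambda\pm tv$. It therefore vanishes at $v$. □

Equivalently, $g_j\mapsto y_j$ defines a linear map from the span of the $g_j$ to $\mathbb R^K$ modulo the vectors that are constant on $A$.

Let $V=\mathbb R^K/\mathbb R\mathbf 1$, and write $[y]$ for the class of $y$ in $V$. Suppose that $\mathcal Y$ consists of $2N$ distinct vectors, forming the complementary pairs

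$$\{y^i,\mathbf 1-y^i\},\qquad i\in\Pi=\{1,\dots,N\}.$$

Call $T\subset\Pi$ *spanning* if $\{[y^i]:i\in T\}$ spans $V$. For $I\subset\Pi$, put

$$U(I)=\sum_{i\in I}\big(U_{y^i}+U_{\mathbf 1-y^i}\big),\qquad\text{so that}\quad \dim U(I)\le 2s|I|.$$

**Lemma 3.3.** *Suppose that $\Pi$ is spanning. There are a linear map $M:\mathbb R^d\to V$ and a set $\Pi_0\subset\Pi$ with $|\Pi_0|\le2r$ that have the following property. For every spanning $T\supset\Pi_0$ and every label $k$, some $I\subset T$ with $|I|\le r+1$ satisfies $[e_k]\in M\,U(I)$.*

*Proof.* For a family $g=(g_y)$, write $\sigma_i(g)=g_{y^i}+g_{\mathbf 1-y^i}$.

*Step 1: a common minimizing sequence.* Give weight one to every cost vector, so that all labels are optimal. Fix a minimizing sequence $(w_n)$ and a dual solution $g^0$ for these weights.

By Lemma 3.2, the assignment $g^0_y\mapsto[y]$ defines a linear map from a subspace of $\mathbb R^d$ onto $V$. Its kernel has dimension at most $r$ and contains every $\sigma_i(g^0)$. Let $E$ be the span of the $\sigma_i(g^0)$. These vectors sum to zero, so they also generate $E$ as a convex cone.

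Choose a basis of $E$ among them. By Carathéodory's theorem for cones, minus the sum of this basis is a non-negative combination of at most $r$ of the $\sigma_i(g^0)$. Let $\Pi_0$ collect the indices used in these two choices. Then $|\Pi_0|\le2r$, and the vectors indexed by $\Pi_0$ generate $E$ as a cone.

For every non-empty $T\supset\Pi_0$, there are therefore numbers $\lambda_i^T>0$ with

$$\sum_{i\in T}\lambda^T_i\sigma_i(g^0)=0.$$

Indeed, start with unit weights on $T$ and cancel their sum by adding weight on $\Pi_0$.

Let $p^T$ put weight $\lambda_i^T$ on both members of each pair $i\in T$. All labels are optimal for $p^T$. By Lemma 3.1(b), the fixed sequence $(w_n)$ is minimizing for every $p^T$.

*Step 2: making one label worse.* Fix a spanning $T\supset\Pi_0$ and a label $k$. Choose real numbers $v_y$, indexed by the support of $p^T$, with $\sum_yv_y[y]=[e_k]$. For small $t>0$, the weights $p^T+tv$ are positive on that support. Their optimal labels are exactly $\mathcal K\setminus\{k\}$. Let $g^t$ be a dual solution for these weights.

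By Lemma 3.2, the assignment $g_y^t\mapsto y$ defines a linear map from a subspace of $\mathbb R^d$ to $\mathbb R^K/\operatorname{span}(\mathbf 1,e_k)$. It is onto because $T$ is spanning. Its kernel thus has dimension at most $d-(K-2)=r+1$, and contains $\sigma_i(g^t)$ for every $i\in T$. Dual feasibility gives

$$\sum_yv_yg^t_y=-\frac1t\sum_{i\in T}\lambda_i^T\sigma_i(g^t).$$

Choose a basis of the span of the $\sigma_i(g^t)$ among these vectors. This shows that the left side lies in $U(I)$ for some $I\subset T$ with $|I|\le r+1$.

Let $t\to0$ along a sequence on which $I$ is constant. By Lemma 3.1(c), a subsequence of the $g^t$ converges to a dual solution $g^{T,k}$ for $p^T$. Since $U(I)$ is closed,

$$\sum_yv_yg_y^{T,k}\in U(I).\tag{2}$$

*Step 3: a single linear map.* Collect all the pairs $(y,g_y^{T,k})$, over the finitely many choices of $T$ and $k$, and give each its weight $p^T_y$. By Step 1 and Lemma 3.1(a), they are all tight along the same sequence $(w_n)$. Their weighted dual vectors sum to zero, and all labels are optimal for their combined weights.

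Lemma 3.2 now gives one linear map $M$ with $Mg_y^{T,k}=[y]$ for all these pairs. Extend it linearly to $\mathbb R^d$. Applying $M$ to (2) gives $[e_k]\in M\,U(I)$. □

The logarithmic term comes from ordinary classification alone. Its proof is in Appendix A.

**Lemma 3.4.** *If $\mathcal Y$ contains $\mathbf 1-e_k$ for every $k$, then $s\ge\ln K$.*

*Proof of Theorem 2.2.* Take distinct $t_1,\dots,t_N\in(0,1)$ and set

$$y^i=(t_i,t_i^2,\dots,t_i^{K-1},0).$$

The $2N$ vectors $y^i$ and $\mathbf 1-y^i$ are distinct. By the Vandermonde determinant, any $K-1$ indices form a spanning set.

By Ramsey's theorem (Ramsey, 1930), we can choose $N$, depending only on $K$ and $r$, with the following property. Whenever the $(r+1)$-subsets of a set of size at least $N-2r$ are colored with $2^K$ colors, some subset of size $K+r$ has all its $(r+1)$-subsets of one color.

Take $M$ and $\Pi_0$ from Lemma 3.3. Color each $(r+1)$-subset $I$ of $\Pi\setminus\Pi_0$ by the set of labels

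$$\{k:[e_k]\in M\,U(I\cup\Pi_0)\}.$$

Let $T'$ be a monochromatic set of size $K+r$. Then $T=T'\cup\Pi_0$ is spanning.

For each label $k$, Lemma 3.3 supplies a set $I_k\subset T$ of size at most $r+1$ with $[e_k]\in M\,U(I_k)$. The set $I_k\setminus\Pi_0$ extends to an $(r+1)$-subset of $T'$, so $k$ belongs to the common color. That color is therefore all of $\mathcal K$.

For any $(r+1)$-subset $I$ of $T'$, it follows that $M\,U(I\cup\Pi_0)=V$. Thus

$$K-1\le\dim U(I\cup\Pi_0)\le 2s(3r+1).$$

Calibration is preserved when $\mathcal Y$ is restricted to a subset. Adding the vectors $\mathbf 1-e_k$ to our set and using Lemma 3.4 therefore proves the first claim.

For the second claim, let $r=0$ and $\mathcal Y=\{0,1\}^K$, so that $\Pi_0=\emptyset$. Fix $k$. By Lemma 3.3, the indices $i$ with $[e_k]\notin M\,U(\{i\})$ do not form a spanning set. Their cost vectors thus lie in a hyperplane of $\mathbb R^K$, which contains at most half of the vertices of the cube.

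Averaging over $k$, we find an index $i$ such that $M\,U(\{i\})$ contains $[e_k]$ for at least $K/2$ labels. Any $K-1$ of the classes $[e_k]$ are independent, so $2s\ge K/2$. □

## 4. Calibrated Losses with Few Scores

We now prove Theorem 2.3. Let $N=|\mathcal Y|$ and $J=\lceil(K-1)/m\rceil$. Number the cost vectors by distinct integers $x_y\in\{1,\dots,N\}$, and set

$$a_y=(y_1-y_K,\dots,y_{K-1}-y_K,0,\dots,0)\in\mathbb R^{Jm},\qquad b_y=(1,x_y,\dots,x_y^{m-1})\in\mathbb R^m .$$

The optimal labels of a distribution $p$ are determined by $\sum_yp_ya_y$.

A vector $z=(z_0,\dots,z_{q-1})$ of any length $q$ defines the monic polynomial $P_z(x)=x^q+\sum_{i<q}z_ix^i$. The prediction is $w=(t,u,v)$, where

* $t=(t_0,\dots,t_\ell)$ with $t_j\in\mathbb R^{2^j}$;
* $u=(u_1,\dots,u_J)$ with $u_j\in\mathbb R^m$;
* $v\in\mathbb R^m$.

For a constant $\eta\in(0,1]$ chosen below, define

$$F_y(u,v)=\sum_{j=1}^JP_{u_j}(x_y)^2-\tfrac1{10}+\eta\,(a_y^\top u+b_y^\top v),$$

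$$L_y(w)=\underbrace{\sum_{j=0}^{\ell}P_{t_j}(x_y)^2}_{A_y(t)}\;+\;\underbrace{\big(F_y(u,v)\big)_++(b_y^\top v)^2}_{B_y(u,v)}.\tag{3}$$

This loss satisfies Assumption 2.1. Its dimension is

$$(2m-1)+Jm+m\le K-1+(4m-2).$$

The part $A_y$ uses $\ell+1$ scores. The part $B_y$ uses the $J+2$ scores $b_y^\top u_1,\dots,b_y^\top u_J$, $a_y^\top u$ and $b_y^\top v$. This gives the count in the theorem.

The costs enter through the single score $a_y^\top u$. Without the hinge, the optimality conditions would reveal the mean of $a_y$, but the loss could be unbounded below. The hinge prevents this, at the price of hiding the cost vectors at which it is flat. The polynomials ensure that at most $m$ cost vectors are hidden, and $v$ recovers the weight lost on them. All remaining terms involve only low moments of $x_y$, which $t$ determines.

The parts $A$ and $B$ have disjoint variables. A minimizing sequence for (3) is therefore minimizing for each part.

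**Lemma 4.1.** *If distributions $p,p'$ have a common minimizing sequence for $A$, then $\sum_y(p_y-p'_y)P(x_y)=0$ for every polynomial $P$ of degree at most $2m-1$.*

*Proof.* The sum of the two risks is a quadratic polynomial that is bounded below, so it attains its infimum. By hypothesis, this infimum is the sum of the two separate infima. Hence the risks have a common minimizer $t$.

Let $\mu_i=\sum_y(p_y-p'_y)x_y^i$, so that $\mu_0=0$. Subtracting the two sets of normal equations for $t_j$ gives

$$\mu_{2^j+i}+\sum_{l<2^j}t_{j,l}\,\mu_{l+i}=0\qquad(0\le j\le\ell,\ 0\le i<2^j).$$

These equations express each of $\mu_1,\dots,\mu_{2m-1}$ as a linear combination of earlier terms. All of them therefore vanish. □

Let $Z(u,v)=\{y\in\mathcal Y:F_y(u,v)\le0\}$ be the set of hidden cost vectors.

**Lemma 4.2.** *There is $\eta\in(0,1]$ such that the following holds for every distribution $p$ with more than $m$ support points. Every minimizing sequence for $B$ is bounded, and every minimizer $(u,v)$ satisfies $|Z(u,v)|\le m$.*

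*Proof.* We may assume $N>m$. Put $D=JN^{2m+1}+1$. Let $\mathcal D$ be the set of $(u,v)$ for which some $S\subset\mathcal Y$ of size $m+1$ satisfies

$$(b_y^\top v)^2\le D,\qquad \sum_jP_{u_j}(x_y)^2\le D+1+\sqrt D+\sqrt K\,\|u\|\qquad\text{for all }y\in S.\tag{4}$$

For each of the finitely many sets $S$, the vectors $b_y$, $y\in S$, span $\mathbb R^m$. The first inequality thus bounds $v$. The left side of the second, maximized over $y\in S$, grows quadratically in $\|u\|$, so the second inequality bounds $u$.

The set $\mathcal D$ is therefore bounded, and it depends on neither $p$ nor $\eta$. Choose $\eta\in(0,1]$ such that

$$\eta\,|a_y^\top u+b_y^\top v|\le\tfrac1{10}\qquad\text{for all }y\in\mathcal Y\text{ and }(u,v)\in\mathcal D.\tag{5}$$

Given $p$, order the cost vectors by decreasing probability. Let $S'$ be the first $m$ and $S$ the first $m+1$. Put $\theta=\min_{y\in S}p_y>0$. Define $u^\circ$ by

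$$P_{u_j^\circ}(x)=\prod_{y\in S'}(x-x_y)\qquad(1\le j\le J).$$

Then $\sum_jP_{u^\circ_j}(x_y)^2\le JN^{2m}$ for every $y$, so $(u^\circ,0)\in\mathcal D$. By (5), the loss $B_y(u^\circ,0)$ is zero on $S'$ and at most $JN^{2m}$ elsewhere. Each $y\notin S'$ has $p_y\le\theta$. The infimum of the $B$-risk is thus at most $\theta(D-1)$.

A point with $B$-risk at most $\theta D$ has $B_y\le D$ for all $y\in S$. Since $\eta\le1$ and $\|a_y\|\le\sqrt K$, such a point satisfies (4). All minimizers, and the tails of all minimizing sequences, therefore lie in $\mathcal D$.

At a minimizer, (5) now gives $P_{u_1}(x_y)^2\le1/5$ for every $y\in Z(u,v)$. On the other hand, let $P$ be monic of degree $m$, and let $z_0<\dots<z_m$ be integers. Lagrange interpolation gives

$$1=\sum_{i=0}^m\frac{P(z_i)}{\prod_{l\ne i}(z_i-z_l)}\le\max_i|P(z_i)|\sum_{i=0}^m\frac1{i!\,(m-i)!}=\frac{2^m}{m!}\max_i|P(z_i)| .$$

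Since $2^m/m!\le2$, we have $P(z_i)^2\ge1/4$ for some $i$. Hence $|Z(u,v)|\le m$. □

Fix this value of $\eta$.

**Lemma 4.3.** *If distributions $p,p'$ have a common minimizing sequence for (3), then $\sum_yp_ya_y=\sum_yp'_ya_y$.*

*Proof.* Let $\nu=p-p'$. By Lemma 4.1, $\nu$ annihilates the polynomials of degree at most $2m-1$. If both supports have at most $m$ points, then $\nu$ has at most $2m$ non-zero entries, and interpolation gives $\nu=0$.

Otherwise, apply Lemma 4.2 to a distribution with the larger support. A subsequence of the $(u,v)$-parts of the minimizing sequence converges. Its limit $(u,v)$ minimizes both $B$-risks, and $Z=Z(u,v)$ has at most $m$ elements.

Every subgradient of $(F_y)_+$ is a multiple of $\nabla F_y$, and the multiple is one if $y\notin Z$. Optimality for $p$ thus gives numbers $\beta_y$, zero outside $Z$, such that

$$\sum_y(p_y-\beta_y)\nabla F_y(u,v)+\sum_yp_y\nabla(b_y^\top v)^2=0.\tag{6}$$

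The same holds for $p'$ with numbers $\beta'_y$. Subtract the $v$-components of the two equations:

$$\eta\sum_{y\in Z}(\beta_y-\beta'_y)\,b_y=\sum_y\nu_y\,(\eta+2b_y^\top v)\,b_y .$$

The right side vanishes by Lemma 4.1. The vectors $b_y$, $y\in Z$, are independent because $|Z|\le m$. Hence $\beta=\beta'$.

Subtracting the $u$-components of the two equations (6) now leaves

$$2\sum_y\nu_y\big(P_{u_1}(x_y)b_y,\dots,P_{u_J}(x_y)b_y\big)+\eta\sum_y\nu_ya_y=0 .$$

The first sum involves polynomials of degree at most $2m-1$, so it vanishes. Therefore $\sum_y\nu_ya_y=0$. □

The last lemma turns this identification property into a risk bound. Its proof is in Appendix A.

**Lemma 4.4.** *Let $L$ be semialgebraic and satisfy Assumption 2.1. Suppose that distributions with a common minimizing sequence have the same optimal labels. Then there are a Borel decoder $f$ and constants $c>0$, $\alpha\ge1$ such that, for all distributions $p$ and all $w$,*

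$$c\,\big(\rho_{f(w)}(p)-\min_k\rho_k(p)\big)^\alpha\le R_p(w)-H(p).\tag{7}$$

*Proof of Theorem 2.3.* The loss (3) is semialgebraic, so Lemmas 4.3 and 4.4 give (7). This implies calibration.

Apply (7) with $w=h(X)$ and with $p=p_X$, the conditional law of $Y$. We have $\mathcal R_L^*=\mathbb E[H(p_X)]$, because near-minimizers can be selected measurably from a countable dense subset of $\mathbb R^d$. Taking expectations and applying Jensen's inequality gives (1) with $C=c^{-1/\alpha}$. □

## 5. Related Work

Our question comes from Section 4 of Ávila Pires et al. (2013), which combines example-dependent costs with simplex coding. Ávila Pires & Szepesvári (2016) refine the calibration analysis for ordinary classification.

Mroueh et al. (2012) compare two simplex-coded machines by the size of their duals. The SC-SVM is consistent and has order $K$ unknowns per example. The SH-SVM has one unknown per example once a convex-hull constraint is dropped, but it is then inconsistent. Theorem 2.1 locates the optimum between these extremes for unconstrained surrogates and general costs. Their least-squares method saves time in a different way, by sharing one matrix factorization among all classes.

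The closest lower bounds concern dimension alone. Ramaswamy & Agarwal (2016) show that ordinary classification needs dimension $K-1$. They perturb a distribution along linear dependencies among subgradients, and Lemma 3.2 adapts this idea. Finocchiaro et al. (2021) develop it into a general method. These bounds are met by both simplex coding and hierarchical softmax, so they do not control the number of scores. Our additional step is to compare the dual solutions of many perturbed problems through a single linear map.

Ramaswamy et al. (2013) give calibrated least-squares surrogates for low-rank losses, in which every example uses all the dimensions. Zhang & Scott (2023) and Nueve et al. (2024) study dimensions below $K-1$, where calibration for all distributions is lost.

Label trees are the standard way to reduce the work per example (Morin & Bengio, 2005; Wydmuch et al., 2018). Busa-Fekete et al. (2019) prove an entropy lower bound on their training cost, within the class of trees. An example with many relevant labels can visit order $K$ nodes. So can an example in the cost-sensitive filter tree of Beygelzimer et al. (2009), which is trained in stages and not by one convex minimization.

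The equations in Lemma 4.1 are the classical Hankel equations for monic orthogonal polynomials (Szegő, 1939), which also underlie Prony's method.

## Appendix A. Proofs

*Proof of Lemma 3.1.* Let $\Gamma_y(w,g)=L_y(w)+L_y^*(g)-g^\top w$. This quantity is non-negative.

(a) The conjugate of a sum of finite convex functions on $\mathbb R^d$ is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Applying this at zero to $\sum_yp_yL_y$ gives a dual solution. Any dual solution satisfies

$$R_p(w)-H(p)=\sum_yp_y\Gamma_y(w,g_y),$$

so each term tends to zero along a minimizing sequence.

(b) Tightness makes each $L^*_{y_j}(g_j)$ finite. Since $\sum_j\lambda_jg_j=0$,

$$R_p(w)=\sum_j\lambda_j\Gamma_{y_j}(w,g_j)-\sum_j\lambda_jL^*_{y_j}(g_j).$$

The first sum is non-negative and tends to zero along $(w_n)$. The second does not depend on $w$.

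(c) Let $g^n$ be a dual solution for $p^n$. Let $C_0$ bound all the $L_y$ on the unit ball, so that $L_y^*(g)\ge\|g\|-C_0$. Then

$$\sum_yp^n_y\big(\|g^n_y\|-C_0\big)\le-H(p^n)\le0 .$$

The weights converge to positive limits on the common support, so the $g^n$ are bounded. Any subsequential limit $g$ satisfies $\sum_yp_yg_y=0$.

Since $p^n_y/p_y\to1$ on the support and $L\ge0$, we have $H(p^n)\to H(p)$. Lower semicontinuity of the conjugates gives $\sum_yp_yL_y^*(g_y)\le-H(p)$. The reverse inequality follows from $\Gamma_y\ge0$. □

*Proof of Lemma 3.4.* Write $U_k=U_{\mathbf 1-e_k}$ and $D(T)=\dim\sum_{k\in T}U_k$. Fix $T\subset\mathcal K$ of size $q\ge2$, and give weight one to $\mathbf 1-e_k$ for each $k\in T$. The optimal labels are those of $T$.

Let $(g_k)_{k\in T}$ be a dual solution. By Lemma 3.2, its only linear relations are the multiples of $\sum_kg_k=0$. Its span $G$ therefore has dimension $q-1$, and $G\subset\sum_{l\in T\setminus\{k\}}U_l$ for each $k\in T$.

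Choose a complement $W_k$ of $U_k\cap\sum_{l\in T\setminus\{k\}}U_l$ in $U_k$. Its dimension is $D(T)-D(T\setminus\{k\})$. The sum $G+\sum_{k\in T}W_k$ is direct: in any relation, the $W_k$-term lies in $\sum_{l\in T\setminus\{k\}}U_l$ and so vanishes. Thus

$$q-1+\sum_{k\in T}\big(D(T)-D(T\setminus\{k\})\big)\le D(T).$$

Let $D_q$ be the average of $D(T)$ over sets of size $q$. Averaging the last inequality gives $D_{q-1}/(q-1)\ge D_q/q+1/q$. Since $D_K\ge K-1$,

$$s\ge D_1\ge\frac{K-1}{K}+\sum_{q=2}^K\frac1q=\sum_{q=1}^{K-1}\frac1q\ge\ln K.\qquad\square$$

*Proof of Lemma 4.4.* Write $\Delta(p,w)=R_p(w)-H(p)$. We first show that if $p^n\to p$ and $\Delta(p^n,w_n)\to0$, then $(w_n)$ is minimizing for $p$. We have $p\le(1+o(1))p^n$ coordinatewise, and $L\ge0$. For every fixed $w$, it follows that

$$R_p(w_n)\le(1+o(1))R_{p^n}(w_n)\le(1+o(1))\big(R_{p^n}(w)+o(1)\big)\to R_p(w),$$

which proves the claim.

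For each label $k$ that is optimal for some distribution, set

$$G_k(w)=\inf\{\Delta(p,w):p\text{ is a distribution for which }k\text{ is optimal}\}.$$

Let $f(w)$ be the smallest such label that minimizes $G_k(w)$. For $0<\varepsilon\le1$, define

$$\delta(\varepsilon)=\inf\Big(\{1\}\cup\big\{\Delta(p,w):\rho_{f(w)}(p)-\min_k\rho_k(p)\ge\varepsilon\big\}\Big),$$

where $p$ ranges over distributions.

Suppose that $\delta(\varepsilon)=0$. After passing to a subsequence, there are $p^n\to p$ and $w_n$ such that $\Delta(p^n,w_n)\to0$ and $f(w_n)$ is a fixed label $k$ with excess cost at least $\varepsilon$ under $p$.

By the choice of $f$, we have $G_k(w_n)\le\Delta(p^n,w_n)\to0$. There are therefore distributions $\tilde p^n$, for which $k$ is optimal, with $\Delta(\tilde p^n,w_n)\to0$. Pass to a further subsequence on which $\tilde p^n\to\tilde p$. Then $(w_n)$ is minimizing for both $p$ and $\tilde p$, but $k$ is optimal for $\tilde p$ and not for $p$. This contradicts the hypothesis, so $\delta$ is positive.

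By the Tarski–Seidenberg theorem, $f$ and $\delta$ are semialgebraic. In particular, $f$ is Borel. A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak et al., 1998, Proposition 2.6.1). Applied to $x\mapsto1/\delta(1/x)$, this gives $\alpha\ge1$ such that $\delta(\varepsilon)\ge\varepsilon^\alpha$ for all small $\varepsilon$. Since $\delta$ is positive and non-decreasing, $\delta(\varepsilon)\ge c\,\varepsilon^\alpha$ on $(0,1]$ for some $c>0$. This is (7). □
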